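# Heterogeneous-Agent Mirror Learning: A Short Proof of the Fundamental Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-Agent Mirror Learning* (HAML) is a template for cooperative multi-agent reinforcement learning. Its fundamental theorem (Zhong et al., 2024) asserts that the joint return improves monotonically and that every limit point is a Nash equilibrium. The published proof relies on Berge's maximum theorem, a fixed-point argument, and a step imported from single-agent mirror learning. We give a self-contained proof of about one page. It rests on one inequality: an iteration raises the sum of the state values by at least the optimal objective of the agent that updates first. These objectives are therefore summable, and a first-order expansion identifies the limit points. The proof needs neither uniqueness nor continuity of the maximisers. We also show that the theorem is false under a literal reading of its printed definitions. We prove all four of its conclusions under three conditions that the published proof already uses, and show that none of them can be omitted.

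## 1 Introduction

In cooperative Multi-Agent Reinforcement Learning (MARL), a team of agents learns to maximise one shared return. When the agents have separate policies, changes that help individually can do harm in combination. One remedy is to update the agents in turn, each taking account of the changes made before it (Kuba et al., 2022a). *Heterogeneous-Agent Mirror Learning* (HAML) turns this remedy into a template in which the designer chooses a penalty, a constraint and a sampling distribution (Kuba et al., 2022c; Zhong et al., 2024). The main theorem of Zhong et al. (2024, Section 3.3) says that the resulting algorithms improve monotonically and approach the set of Nash equilibria.

The published proof has three drawbacks. Firstly, it is indirect. It shows that each limit point is a fixed point of the whole sequential update, in every order, and then refers to another paper to pass from fixed points to best responses. Secondly, it treats the update as a single-valued continuous map, which already fails for greedy updates. Lastly, it uses regularity conditions that the printed definitions do not contain.

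In this paper, we follow a single number instead of the update map. We call the agent that updates first the *leader*, and the optimal value of its objective its *gain*. The gain is a lower bound on the progress of the whole iteration. Total progress is bounded and every agent leads with positive probability, so all gains tend to zero almost surely. At a limit point no small step is then profitable, which makes it a Nash equilibrium.

The complete proof occupies Appendices B and C and uses no external result beyond elementary analysis and probability. The rest of the paper fixes the statement and compares the two proofs.

## 2 Preliminaries

This section sets up the game and the HAML template, and then examines the existing statement and proof.

### 2.1 Problem Formulation and Notations

A cooperative Markov game has agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, finite action spaces $\mathcal A^i$, a joint reward $r$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, and a positive initial distribution $d$. A policy of agent $i$ assigns a distribution on $\mathcal A^i$ to each state. The set $\Pi^i$ of these policies and the set $\Pi=\prod_i\Pi^i$ of joint policies are compact in the Euclidean topology.

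Let $r_\pi$ and $P_\pi$ be the reward vector and state transition matrix of $\pi\in\Pi$. The value function, return and advantage are

$$
V_\pi=\sum_{t\ge0}\gamma^tP_\pi^t r_\pi,\qquad J(\pi)=\sum_s d(s)V_\pi(s),
$$

$$
A_\pi(s,\boldsymbol a)=r(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)V_\pi(s')-V_\pi(s).
$$

All three are continuous in $\pi$. For $\sigma\in\Pi$ and $a\in\mathcal A^i$, write

$$
A_\pi(s,\sigma)=\mathbb E_{\mathbf a\sim\sigma(\cdot|s)}\big[A_\pi(s,\mathbf a)\big],\qquad
A^i_\pi(s,a)=\mathbb E_{\mathbf a^{-i}\sim\pi^{-i}(\cdot|s)}\big[A_\pi(s,(a,\mathbf a^{-i}))\big].
$$

Note that $A_\pi(s,\pi)=0$. A joint policy $\pi$ is a *Nash equilibrium* (NE) if $J(q,\pi^{-i})\le J(\pi)$ for all $i\in\mathcal N$ and $q\in\Pi^i$.

### 2.2 Heterogeneous-Agent Mirror Learning

The following definitions are those of Zhong et al. (2024), in lighter notation. The symbol $j$ denotes a list of agents, not containing $i$, that have already moved to the policies $\bar\pi^j$. We omit $\bar\pi^j$ when the list is empty.

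**Definition 1.** A HAML algorithm has three components.

- A *drift* $\mathfrak D^i_\pi(q|s,\bar\pi^j)\ge0$ depends on $q\in\Pi^i$ only through $q(\cdot|s)$. It vanishes, together with all its Gâteaux derivatives, at $q(\cdot|s)=\pi^i(\cdot|s)$.
- A *neighbourhood* $\mathcal U^i_\pi\subseteq\Pi^i$ contains a closed ball around $\pi^i$ in a state-wise non-decreasing metric $\chi$. The radius is positive and may depend on the policy.
- A *sampling distribution* $\beta_\pi$ on $\mathcal S$ is positive and continuous in $\pi$.

**Definition 2.** Put $\sigma=(\bar\pi^j,\pi^{-j})$. The *heterogeneous-agent mirror operator* (HAMO) is

$$
\mathcal M^i_\pi(q|s,\bar\pi^j)=A_\pi\big(s,(q,\sigma^{-i})\big)-A_\pi(s,\sigma)-\mathfrak D^i_\pi(q|s,\bar\pi^j). \tag{1}
$$

The first two terms are the expected multi-agent advantage $\mathbb E_{\mathbf a^j\sim\bar\pi^j,\,\mathrm a^i\sim q}[A^i_\pi(s,\mathbf a^j,\mathrm a^i)]$ of Zhong et al., with its definition written out. The HAMO depends on $q$ only through $q(\cdot|s)$, and it is zero when $q(\cdot|s)=\pi^i(\cdot|s)$.

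> **Algorithm Template 1 (HAML).** Start from any $\pi_0\in\Pi$. At iteration $k=0,1,\dots$, draw an order $i_{1:n}$, independently of the past, from a fixed positive distribution on the permutations of $\mathcal N$. For $m=1,\dots,n$, choose
> $$\pi^{i_m}_{k+1}\in\operatorname*{arg\,max}_{q\in\mathcal U^{i_m}_{\pi_k}}\ \sum_s\beta_{\pi_k}(s)\,\mathcal M^{i_m}_{\pi_k}\big(q\,\big|\,s,\pi^{i_{1:m-1}}_{k+1}\big).$$

The template presupposes that the maxima are attained. Ties may be broken by any rule that depends on the orders drawn so far. A randomised rule is covered by conditioning on its independent seed. Thus each $\pi_k$ takes finitely many values, and no question of measurability arises.

We call $i_1$ the *leader*. When agent $i$ leads from $\pi$, its objective is

$$
F^i(\pi,q)=\sum_s\beta_\pi(s)\Big[A_\pi\big(s,(q,\pi^{-i})\big)-\mathfrak D^i_\pi(q|s)\Big]. \tag{2}
$$

### 2.3 The State of Affairs in HAML Theory

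The fundamental theorem makes four claims: returns are monotone, value functions converge to a Nash value function, returns converge to a Nash return, and all limit points are Nash equilibria. Before reviewing its proof, we settle the hypotheses.

#### 2.3.1 Stated *vs.* Used Hypotheses

Definition 1 alone implies none of the four claims. In the examples below, $\gamma=0$, the actions are $0$ and $1$, and a policy is identified with its probabilities of playing $1$. The examples are verified in Appendix A.

**Example 1.** Take one agent, two states, $r(s,a)=a$, $d=(\frac14,\frac34)$, $\beta\equiv(\frac34,\frac14)$, zero drift, and

$$\mathcal U_x=\{y\in[0,1]^2:\|y-x\|_\infty\le\tfrac12\}\cup\{(1,0)\}.$$

From $x_0=(0,1)$, the first iteration lowers the return.

**Example 2.** Take one agent, one state and $r(a)=a$. Let $\delta(x)=\frac12(\frac12-x)$ for $x<\frac12$, and $\delta(x)=1$ otherwise. Use either

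- (a) zero drift and $\mathcal U_x=\{y\in[0,1]:|y-x|\le\delta(x)\}$, or
- (b) $\mathfrak D_x(y)=(y-x)^2/(2\delta(x))$ and $\mathcal U_x=[0,1]$.

From $x_0=0$, the policies, values and returns converge to $\frac12$, whereas the only NE is $x=1$.

The published proof excludes these examples by using further properties of the components. We state them in the weak form that we need. Let $\pi^i[s,a,t]$ be the policy that plays $(1-t)\pi^i(\cdot|s)+t\mathbf 1_a$ at $s$ and agrees with $\pi^i$ elsewhere. For every agent $i$, we require the following.

- **(C1) Resetting is feasible.** If $q\in\mathcal U^i_\pi$, then replacing $q(\cdot|s)$ by $\pi^i(\cdot|s)$ at one state gives a policy in $\mathcal U^i_\pi$.
- **(C2) Small steps stay feasible.** For all $\pi,s,a$ and all sufficiently small $t>0$, the policy $\pi^i[s,a,t]$ lies in $\mathcal U^i_\pi$. Moreover, whenever $\pi_\ell\to\pi$, it is the limit of some $q_\ell\in\mathcal U^i_{\pi_\ell}$.
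- **(C3) The leader's objective is lower semicontinuous.** If $(\pi_\ell,q_\ell)\to(\pi,q)$, then $F^i(\pi,q)\le\liminf_\ell F^i(\pi_\ell,q_\ell)$.

Condition (C1) holds when the neighbourhood *is* a $\chi$-ball. Condition (C2) holds when $\chi$ induces the usual topology and either $\mathcal U^i_\pi$ varies continuously with $\pi$ or the radius is locally bounded away from zero. Condition (C3) holds when the drift is continuous. Examples 1, 2(a) and 2(b) violate only (C1), only (C2) and only (C3), respectively, so no condition can be omitted.

The orders are random, and the convergence claims must be read as holding almost surely.

**Example 3.** Take two agents, one state, $r(a^1,a^2)=a^1a^2$, zero drifts and $\mathcal U^i\equiv\Pi^i$. Conditions (C1)–(C3) hold. Yet for a suitable sequence of orders and choice of maximisers, no limit point is a NE.

#### 2.3.2 Analysis of the Existing Proof

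Zhong et al. (2024, Appendices B, D and E) obtain monotonicity from three lemmas. One of them resets a policy at a single state and takes the result to be feasible, which is (C1).

For convergence, their Step 2 appeals to continuity of the expected HAMO, which implies (C3). It then applies Berge's maximum theorem to each agent in turn, to conclude that the update is a continuous map. The classical form of that theorem requires continuously varying neighbourhoods, which gives the second half of (C2). A contradiction argument shows that limit points are fixed by the update in every order. Their Step 3 removes the drift and the constraint by citing a perturbation argument of Kuba et al. (2022b), which needs the first half of (C2).

Hence (C1)–(C3) add nothing to what that proof uses. In fact it needs more, because the maximum theorem gives only upper hemicontinuity when maximisers are not unique. In the coordination game $r=\mathbf 1\{a^1=a^2\}$, a greedy leader jumps from $0$ to $1$ as its partner's policy crosses $\frac12$, however ties are broken.

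## 3 Our Method

We bound the progress of one iteration in Section 3.1, derive the theorem in Section 3.2, and discuss concrete algorithms in Section 3.3.

### 3.1 The Leader's Gain

The problem that a later agent solves depends on the choices of its predecessors. The leader's problem depends only on the current joint policy, so its optimal value is a function on $\Pi$.

**Definition 3.** The *gain* of agent $i$ at $\pi$ is $g^i(\pi)=\sup_{q\in\mathcal U^i_\pi}F^i(\pi,q)$.

The gain is non-negative because $F^i(\pi,\pi^i)=0$. The next lemma says that later agents cannot lose what the leader has gained.

**Lemma 4 (Leader's Gain).** *Assume (C1). Let one iteration in the order $i_{1:n}$ take $\pi$ to $\pi'$, and let $h_m(s)$ be the HAMO value that agent $i_m$ attains at state $s$. Then*

$$
h_m(s)\ge0\quad\text{and}\quad V_{\pi'}(s)-V_\pi(s)\ge\sum_{m=1}^nh_m(s).
$$

*In particular, $V_{\pi'}\ge V_\pi$ at every state, and*

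$$
\sum_s\big[V_{\pi'}(s)-V_\pi(s)\big]\ \ge\ g^{i_1}(\pi). \tag{3}
$$

The proof is in Appendix B.

### 3.2 The Fundamental Theorem

Inequality (3) telescopes over the iterations, and this yields the theorem.

**Theorem 5 (The Fundamental Theorem of HAML).** *Let $(\pi_k)_{k\ge0}$ be generated by a HAML algorithm satisfying (C1)–(C3), from any $\pi_0$ and with any tie-breaking rule. Property 1 below holds on every run, and Properties 2–4 hold almost surely.*

1. *$J(\pi_{k+1})\ge J(\pi_k)$ for all $k$.*
2. *$V_{\pi_k}$ converges to the value function of a Nash equilibrium.*
3. *$J(\pi_k)$ converges to the return of a Nash equilibrium.*
4. *The $\omega$-limit set of $(\pi_k)$ is non-empty and consists of Nash equilibria.*

The proof is in Appendix C. Its economy comes from never running the algorithm at a limit point. The only statement passed to the limit is the scalar inequality $F^i(\pi_k,q)\le g^i(\pi_k)$ for feasible $q$. The table shows what this replaces.

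| Task | Zhong et al. (2024) | This paper |
|---|---|---|
| Improvement | Three lemmas | Lemma 4 |
| Passing to the limit | Maximum theorem, applied recursively to $n$ agents | Summing (3) |
| Limit points are fixed points | Contradiction argument for every order | Not needed |
| Removing drift and constraint | Cited from Kuba et al. (2022b) | Equation (6) |
| Best response | Cited optimality condition | Identity (4), reused |

Two remarks cover other readings of the published argument. Both are verified in Appendix D.

**Remark 6.** Zhong et al. cite the generalised maximum theorem of Ausubel and Deneckere (1993). Any hypotheses that make the optimal value $g^i$ lower semicontinuous can replace (C3) and the second half of (C2).

**Remark 7.** If one also grants that maximisers are unique and that the update in each order is continuous, then Properties 2–4 hold on every run.

### 3.3 HAML Instances

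The exact HAA2C and HATRPO updates of Zhong et al. satisfy (C1)–(C3), so Theorem 5 applies to them, ties included. Appendix D gives the verification.

HAPPO satisfies (C1) and (C2), so its values increase and converge. Its drift is continuous at joint policies of full support. Our proof uses (C3) only at the limit point under consideration, so almost surely every limit point of full support is a NE. At other policies the HAPPO drift can be discontinuous. Neither the published proof nor ours applies there, and we make no claim about such limit points.

## 4 Related Work

The theorem is due to Kuba et al. (2022c) and Zhong et al. (2024), and it extends the single-agent theorem of Kuba et al. (2022b). Continuity of the drift is part of the definition in Kuba et al. (2022c), and continuity of the neighbourhood is part of the definition in Kuba et al. (2022b). Neither appears in the definitions of Zhong et al.

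Among later works, Liu et al. (2024) keep the four-step fixed-point argument for an entropy-regularised version. Hu et al. (2026) build on HAML to analyse a reverse update order in multi-turn bandit problems. Ding et al. (2022) and Alatur et al. (2024) prove convergence rates for particular simultaneous updates, which do not cover general drifts and neighbourhoods. We know of no proof of the general HAML theorem other than the fixed-point one.

The closest argument to ours is the convergence proof for heterogeneous-agent trust region learning (Kuba et al., 2022a; Zhong et al., 2024, Appendix B.3), from which we take the idea of isolating the first agent. That proof bounds progress by the trust-region inequality of Schulman et al. (2015), so it is tied to a KL penalty with a specific coefficient. Inequality (3) holds for every drift, including zero.

The other ingredients are also known, and we reprove each where it is used. Identity (4) is the performance difference lemma (Kakade and Langford, 2002). Keeping only its first term is familiar from policy iteration and policy mirror descent (Lan, 2023). The telescoping sum over agents is the advantage decomposition of Kuba et al. (2021). Resetting one state and perturbing to first order come from Kuba et al. (2022b). Summing expected progress is standard for randomised block-coordinate methods (e.g., Razaviyayn et al., 2014). Our contribution is to combine these through (3), which makes the fixed-point analysis unnecessary, and to identify the hypotheses that the statement needs.

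## 5 Conclusion

We have proved the fundamental theorem of HAML from a single progress inequality. The proof uses only conditions that the original argument already relies on, and it allows arbitrary tie-breaking. Our examples show that none of these conditions, nor the qualifier "almost surely", can be dropped. The behaviour of HAPPO at boundary limit points is a question for future work.

## Appendix A. Proofs of Examples 1, 2 and 3

**Example 1.** At $x_0=(0,1)$ the objective is $\frac34y_1+\frac14(y_2-1)$. It is at most $\frac38$ on the ball and equals $\frac12$ at $(1,0)$. The update therefore selects $(1,0)$, and the return falls from $\frac34$ to $\frac14$. ∎

**Example 2.** The objective is $y-x-\mathfrak D_x(y)$. For $x<\frac12$, its unique feasible maximiser is $x+\delta(x)$ in both cases. Hence $x_k=\frac12-2^{-k-1}$. Since $J(x)=x$, the only NE is $x=1$. ∎

**Example 3.** Start from $(0,1)$, and suppose that the agent playing $1$ leads at every iteration. Its partner plays $0$, so the leader is indifferent and may switch to $0$. The partner is then indifferent and may switch to $1$. The run alternates between $(0,1)$ and $(1,0)$. Both have return $0$, and from either a unilateral deviation earns $1$. ∎

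## Appendix B. Proof of the Leader's Gain Lemma

For any $\pi,\sigma\in\Pi$, we have

$$A_\pi(\cdot,\sigma)=r_\sigma+\gamma P_\sigma V_\pi-V_\pi=(I-\gamma P_\sigma)(V_\sigma-V_\pi).$$

Inverting $I-\gamma P_\sigma$ gives

$$
V_\sigma-V_\pi=\sum_{t\ge0}\gamma^tP_\sigma^t\,A_\pi(\cdot,\sigma). \tag{4}
$$

**Proof of Lemma 4.** Suppose that $h_m(s)<0$, and reset the new policy of agent $i_m$ at $s$. The result is feasible by (C1). Only one term of the agent's objective changes, and it rises from $\beta_\pi(s)h_m(s)<0$ to $0$. This contradicts maximality, so $h_m(s)\ge0$.

Let $\sigma_m$ be the joint policy after $m$ agents have updated, so that $\sigma_0=\pi$ and $\sigma_n=\pi'$. Since drifts are non-negative, (1) gives $A_\pi(s,\sigma_m)-A_\pi(s,\sigma_{m-1})\ge h_m(s)$. Summing over $m$,

$$
A_\pi(s,\pi')\ge\sum_m h_m(s)\ge0\qquad\text{for all }s.
$$

For $\sigma=\pi'$, every term of (4) is therefore non-negative. Keeping only the term $t=0$ gives $V_{\pi'}(s)-V_\pi(s)\ge\sum_mh_m(s)\ge h_1(s)$. Finally, $\sum_sh_1(s)\ge\sum_s\beta_\pi(s)h_1(s)=g^{i_1}(\pi)$, which proves (3). ∎

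## Appendix C. Proof of Theorem 5

**Proof of Property 1.** Average the inequality $V_{\pi_{k+1}}\ge V_{\pi_k}$ of Lemma 4 over $d$.

**Proof of Properties 2, 3 and 4.**

**Step 1: the gains vanish.** Put $W_k=\sum_sV_{\pi_k}(s)$, so that $|W_k|\le B:=|\mathcal S|\max|r|/(1-\gamma)$. Each agent leads iteration $k$ with probability at least some fixed $p>0$, independently of $\pi_k$. By (3),

$$
p\,\mathbb E\Big[\sum_ig^i(\pi_k)\Big]\le\mathbb E[W_{k+1}-W_k],
\qquad\text{so}\qquad
\mathbb E\Big[\sum_{k\ge0}\sum_ig^i(\pi_k)\Big]\le\frac{2B}{p}.
$$

The non-negative series is thus finite almost surely, and then $g^i(\pi_k)\to0$ for every $i$. Fix a run on which this holds. By compactness, the run has a limit point. Let $\bar\pi=\lim_\ell\pi_{k_\ell}$ be any one.

**Step 2: no action has a positive advantage.** Fix $i$, $s$ and $a$, and let $q=\bar\pi^i[s,a,t]$ with $t>0$ small. By (C2), there are $q_\ell\in\mathcal U^i_{\pi_{k_\ell}}$ with $q_\ell\to q$. By (C3),

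$$
F^i(\bar\pi,q)\le\liminf_\ell F^i(\pi_{k_\ell},q_\ell)\le\lim_\ell g^i(\pi_{k_\ell})=0. \tag{5}
$$

The policy $q$ differs from $\bar\pi^i$ only at $s$, so (2) reads

$$
F^i(\bar\pi,q)=\beta_{\bar\pi}(s)\Big[t\,A^i_{\bar\pi}(s,a)-\mathfrak D^i_{\bar\pi}\big(\bar\pi^i[s,a,t]\,\big|\,s\big)\Big]. \tag{6}
$$

The drift term is $o(t)$, because its value and derivative vanish at $t=0$. Dividing by $t\beta_{\bar\pi}(s)>0$ and letting $t\downarrow0$ gives $A^i_{\bar\pi}(s,a)\le0$.

**Step 3: Nash equilibrium.** For any agent $i$ and any $q\in\Pi^i$, the deviation $\sigma=(q,\bar\pi^{-i})$ satisfies

$$A_{\bar\pi}(s,\sigma)=\sum_aq(a|s)A^i_{\bar\pi}(s,a)\le0\qquad\text{for all }s.$$

By (4), $V_\sigma\le V_{\bar\pi}$, so $J(\sigma)\le J(\bar\pi)$. This is Property 4. The sequence $V_{\pi_k}$ is non-decreasing and has a subsequence converging to $V_{\bar\pi}$. Hence $V_{\pi_k}\to V_{\bar\pi}$ and $J(\pi_k)\to J(\bar\pi)$, which are Properties 2 and 3. ∎

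## Appendix D. Verification of the Remarks and Instances

Nothing in this appendix is needed for Theorem 5.

**Remark 6.** For small $t$ the policy $q$ lies in $\mathcal U^i_{\bar\pi}$. Replace (5) by $F^i(\bar\pi,q)\le g^i(\bar\pi)\le\liminf_\ell g^i(\pi_{k_\ell})=0$.

**Remark 7.** On any run, $V_{\pi_k}$ is monotone and bounded, so it converges. Given a limit point $\bar\pi$, choose a subsequence converging to it along which the order is constant. Let $\hat\pi$ be the update of $\bar\pi$ in that order. By continuity, $\hat\pi$ is also a limit point, so $V_{\hat\pi}=V_{\bar\pi}$. Lemma 4 then gives $h_m\equiv0$ for all $m$.

Each agent can attain the value $0$ by not moving, so by uniqueness none moves. Each agent's objective, formed with unchanged predecessors, is therefore at most $0$ on its neighbourhood. Equation (6), with the drift conditioned on those predecessors, gives $A^i_{\bar\pi}\le0$, and Step 3 applies.

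**HAA2C.** The drift is zero and $\mathcal U^i\equiv\Pi^i$, so (C1)–(C3) are immediate.

**HATRPO.** The drift is zero, which gives (C3). Let $\rho_\pi(s)=\sum_t\gamma^t\Pr_\pi(\mathrm s_t=s)$, so that $d(s)\le\rho_\pi(s)\le1/(1-\gamma)$. The sampling distribution is $(1-\gamma)\rho_\pi$, and

$$
\mathcal U^i_\pi=\Big\{q:\sum_s\rho_\pi(s)\,\mathrm{KL}\big(\pi^i(\cdot|s)\,\|\,q(\cdot|s)\big)\le\delta\Big\}.
$$

Resetting a state removes a non-negative term, which gives (C1). For $q=\pi^i[s,a,t]$, the divergence is at most $-\log(1-t)$ at $s$ and zero elsewhere. This policy is therefore feasible for every $\pi$ once $t\le1-e^{-(1-\gamma)\delta}$. Taking $q_\ell=\pi^i_\ell[s,a,t]$ gives (C2).

**HAPPO.** Here $\mathcal U^i\equiv\Pi^i$. With $w=q(\mathrm a|s)/\pi^i(\mathrm a|s)$, the leader's drift is

$$\mathbb E_{\mathrm a\sim\pi^i(\cdot|s)}\Big[\mathrm{ReLU}\big((w-\mathrm{clip}(w,1\pm\epsilon))\,A^i_\pi(s,\mathrm a)\big)\Big].$$

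It is continuous wherever $\pi^i$ has full support. In the game of Example 2, however, $\mathfrak D_x(1)\to1$ as $x\downarrow0$, while $\mathfrak D_0(1)=0$.
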